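# A Sample-Path Proof of the Early-Proposing Equilibrium in Responsive Timing Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a responsive blockchain protocol, a leader can collect more extractable value by holding back its block. Alpturer, Babel and Saraf counter this with a block reward that falls linearly in a voted estimate of the round's length. Their main theorem says that proposing at once and voting truthfully is a subgame-perfect Bayes–Nash equilibrium, and it gives each validator's long-run reward rate. It requires that total reward decrease with time and that the voting threshold exceed the number of validators outside a quorum.

We give a simpler proof, consisting of one deterministic comparison and the strong law of large numbers. It uses neither posterior beliefs nor renewal theory. We work in their model, with bounded latencies drawn afresh in each round and a truthful aggregate vote that does not exceed the timeout. The last condition is implicit in their statement, and it is automatic when the voting threshold is at most the quorum size. An example shows that it cannot be dropped.

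## 1 Introduction

A responsive consensus protocol starts a new round as soon as the necessary messages have arrived. This makes it fast only if leaders choose to be fast. They have a reason not to be, because the maximal extractable value (MEV) of a block grows while its proposer waits.

Alpturer, Babel and Saraf [ABS25] remove this incentive. Validators report how long each round took, and the leader's block reward decreases in an order statistic of the reports. Their main result [ABS25, Theorem 4.1] is that prompt, truthful play is then an equilibrium, under the conditions recalled below.

The game has imperfect information, since a leader does not see when the others started their clocks. The original proof therefore asks what the leader can infer, and optimizes against the resulting conditional distributions. **Does the proof need to know what the leader believes?**

It does not. Fix the leaders and latencies of the entire execution. A deviation can then neither shorten a round nor increase a payment to the deviator. It only remains to average.

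### 1.1 Overview of results

**Early-proposing equilibria.** We reprove both parts of the theorem, the equilibrium and the utility formula (Theorem 4.1). The hypotheses are time-decreasing rewards and $m>n-c$, in the model of Section 3. Here $n$ is the number of validators, $c$ is the quorum size and $m$ is the voting threshold. Our conclusion is slightly stronger than the original one, since it bounds the reward rate of any unilateral deviation almost surely, not just in expectation.

**What is simpler.** The original proof is not long, but three of its steps can be avoided.

1. It introduces conditional laws for the starting time and the measurement error. We introduce none, because the error cancels when two payments are compared on the same sample path.
2. It optimizes the expected reward of one round. One must still pass from there to arbitrary deviations in a game whose payoff is a limit of ratios. Our comparison covers all rounds and all histories at once.
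3. It computes utilities with the renewal–reward theorem. Consecutive rounds share a leader and a set of latencies, so the usual version for independent cycles does not apply directly. We need only the strong law for i.i.d. variables, and the same two averages give both the formula and the equilibrium.

**The domain of the block reward.** The block reward in [ABS25] is defined only for votes up to the timeout. Their utility formula thus presupposes that the truthful aggregate lies in this range. This follows from their other assumptions when $m\le c$, but not when $m>c$, so we list it explicitly. Example 5.1 shows that without it the equilibrium can fail, whether the reward is continued linearly or by zero.

### 1.2 Related work

**The original proof.** The model and the theorem are due to [ABS25], which contains the only earlier proof we know. We reuse three of its observations, deriving each where it is needed:

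- A validator's votes do not affect its own payments.
- Counting quorum members keeps the aggregate vote nonnegative (their Lemma 4.1).
- An affine block reward separates the measurement error from the delay.

Their proof of Proposition 5.1, on validators with large stake, also treats expected duration and expected reward separately. Our contribution is to make this comparison on each sample path and to derive the whole theorem from it.

**Timing incentives.** Schwarz-Schilling et al. [SST+23] modeled timing games in proof-of-stake protocols. Kelkar et al. [KTBR26] study the latency distributions under which a reward function can incentivize responsiveness. Timing games with several proposers per round are analyzed in [MDG26] and [AAG+26]. We use no results from these papers.

**Probabilistic tools.** Comparing strategies on common randomness is a standard coupling argument. Splitting a one-dependent sequence into its even and odd terms is also standard. Renewal theory for sequences with finite-range dependence is developed in [Jan83], but we do not need it.

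### 1.3 Roadmap

Section 2 gives the solution concept and the one result we quote. Section 3 describes the game, and Section 4 states the theorem. Section 5 discusses the choice of $m$, and Section 6 concludes. The proof of the theorem is in Appendix A. Appendix B verifies the example, which the proof does not use.

## 2 Preliminaries

**Subgame-perfect Bayes–Nash equilibria.** A profile is such an equilibrium if, after every finite history, no player can raise its expected utility by changing only its own continuation strategy. It suffices to check this with the hidden parts of the history fixed as well. The resulting inequality can then be averaged over any belief about those parts.

**Strong law of large numbers.** If $Z_1,Z_2,\dots$ are i.i.d. and $\mathbb E|Z_1|<\infty$, then $\frac1R\sum_{r\le R}Z_r\to\mathbb E Z_1$ almost surely (see [Ete81, Theorem 1]).

## 3 Model

We restate the model of [ABS25, Sections 3 and 4.1], indexing latencies by round.

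**Setup.** The validators are $[n]=\{1,\dots,n\}$, and the timeout is $\tau$. A message from $j$ to $k$ has a nonnegative latency with law $L_{j\to k}$. The *draw* $\xi_r$ of round $r$ consists of:

- a uniformly random leader $\ell_r$;
- for each $k$, the latency $a^r_k\sim L_{k\to\ell_r}$ of $k$'s approval of block $r-1$;
- for each $k$, the latency $l^r_k\sim L_{\ell_r\to k}$ with which block $r$ reaches $k$.

A leader needs the previous block and $c$ approvals of it. Measured from the previous proposal, its earliest starting time is
$$
s_r=\max\Big\{\,l^{r-1}_{\ell_r},\ \ c\text{-th smallest of }\big(l^{r-1}_k+a^r_k\big)_{k\in[n]}\Big\}.
$$

**Timeliness measurement.** Voters time the gap between the arrivals of two consecutive blocks. The resulting measurement error is
$$
e_r=m\text{-th smallest of }\big(l^r_k-l^{r-1}_k\big)_{k\ne\ell_r}.
$$
We write $(S^{j,i},E^{i-j}_m)$ for a pair distributed as $(s_r,e_r)$ given $\ell_{r-1}=j$ and $\ell_r=i$.

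As in the formal game of [ABS25], the leader does not vote on its own block. If its true observation is instead entered automatically, $k$ ranges over all of $[n]$ and the proof is unchanged.

**Delay oracle.** The leader is told the largest delay $\Delta^*_r$ that avoids a timeout. When $i$ follows $j$ and voters are truthful, this is $\tau-S^{j,i}-E^{i-j}_c$. The model requires $\Delta^*_r\ge0$.

### 3.1 Formal game

> **Timing game, round $r$.**
>
> 1. The leader picks a delay $\Delta_r\in[0,\Delta^*_r]$. The round has length $x_r=s_r+\Delta_r$.
> 2. Each $k\neq\ell_r$ observes the duration $x_r+l^r_k-l^{r-1}_k$ and casts a nonnegative vote.
> 3. With $v_r$ the $m$-th smallest vote, the leader is paid $M(x_r)+B(v_r)$. Nobody else is paid.
>
> In the first round, $s_1=0$ and $l^0_k=0$.

In the *early-proposing truthful* profile $\sigma^*$, every leader picks $\Delta_r=0$. Every voter reports its observation, or $0$ if the observation is negative.

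**Assumptions.** We spell out three conditions on which the statement in [ABS25] relies.

(a) *Fresh, bounded draws.* The $\xi_r$ are i.i.d. and unaffected by play, and latencies are bounded. Latencies within one draw may be dependent.

(b) *Time passes.* We have $\sum_{j,k}\mathbb E[S^{j,k}]>0$. This sum is the denominator of the utility formula.

(c) *Truthful rewards are defined.* Almost surely $S^{j,i}+E^{i-j}_m\le\tau$ for all $i,j$. For $m\le c$, this follows from $\Delta^*_r\ge0$.

### 3.2 Utilities

**Rewards.** The MEV function $M:\mathbb R\to\mathbb R$ is positive and increasing. The block reward is $B(x)=b(\tau-x)$ with $b\ge0$.

When $m>c$, a permitted delay may push the aggregate above $\tau$, and we then use the same formula for $B$. Forbidding such delays would only remove deviations, so the theorem covers that reading too.

**Long-run time-averaged utility.** If $p_r$ is the payment to $i$ in round $r$, then
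$$
U_i=\mathbb E[\rho_i],\qquad \rho_i=\limsup_{R\to\infty}\frac{\sum_{r\le R}p_r}{\sum_{r\le R}x_r}.
$$
The definition in [ABS25] uses a limit. The upper limit also admits deviations for which no limit exists.

## 4 Early-proposing truthful equilibria

**Definition 4.1** (time-decreasing [ABS25]). The pair $\langle M,B\rangle$ is *time-decreasing* if $M(x)+B(x)\le M(s)+B(s)$ whenever $x\ge s\ge0$.

The idea of the proof is that a delay shifts every observation by the same amount. It therefore shifts their $m$-th smallest value by that amount too. With time-decreasing rewards, the leader loses at least as much block reward as it gains in MEV, whatever the latencies are.

**Theorem 4.1.** *In the model of Section 3, including (a)–(c), let $\langle M,B\rangle$ be time-decreasing and let $m>n-c$. Put*
$$
u_i=\frac{\sum_j\Big(\mathbb E\big[M(S^{j,i})\big]+\mathbb E\big[B(S^{j,i}+E^{i-j}_m)\big]\Big)}{\sum_{j,k}\mathbb E[S^{j,k}]}.
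$$
*Suppose that, after an arbitrary finite history, all validators other than $i$ follow $\sigma^*$. Then every continuation strategy of $i$ gives $\rho_i\le u_i$ almost surely. If $i$ also follows $\sigma^*$, its reward rate converges to $u_i$ almost surely.*

*In particular, $\sigma^*$ is a subgame-perfect Bayes–Nash equilibrium and $U_i(\sigma^*)=u_i$.*

The last sentence is [ABS25, Theorem 4.1]. The proof is in Appendix A.

## 5 Guidance for practice

**Setting $m$.** If $n-c<m\le c$, the oracle keeps the aggregate of truthful votes at most $\tau$ for every permitted delay. This range includes the setting $m=c=2n/3$ suggested in [ABS25].

The original proof invokes the oracle for this bound without restricting $m$. However, the oracle controls only the $c$-th smallest vote. For $m>c$, the treatment of votes above $\tau$ matters.

**Example 5.1.** *There is a deterministic network with $n=10$, $c=7$, $m=9$ and time-decreasing rewards, satisfying (a), (b) and $\Delta_r^*\ge0$, with the following properties.*

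1. *For $\tau=3$, condition (c) fails, and $\sigma^*$ is not an equilibrium under either $B$ or $\max(B,0)$.*
2. *For $\tau=5$, condition (c) holds, but $\sigma^*$ is not an equilibrium if $B$ is replaced by $\max(B,0)$.*

A designer who takes $m>c$ should therefore check (c), and should not assume that the block reward can safely be cut off at zero.

## 6 Conclusion

Under the hypotheses of Theorem 4.1, a validator facing prompt, truthful opponents maximizes each of its payments and minimizes each round length by proposing at once. Since this holds on every sample path, its information is irrelevant. Our argument concerns unilateral deviations, and we have not revisited the coalition or fairness results of [ABS25].

## A Equilibria results (Section 4)

**Proof of Theorem 4.1.** Fix a finite history, including its hidden draws, and any continuation strategy of $i$. Define
$$
y_r=\mathbb I[\ell_r=i]\,\big(M(s_r)+B(s_r+e_r)\big).
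$$
Both $s_r$ and $y_r$ depend only on the draws, and $y_r\ge0$ by (c).

*Comparison.* We claim that in every round that begins after the history,
$$
x_r\ge s_r\quad\text{and}\quad p_r\le y_r,\qquad\text{with equality in both if $i$ follows }\sigma^*. \tag{1}
$$
The statement about $x_r=s_r+\Delta_r$ is immediate. If $\ell_r\ne i$, then $p_r=y_r=0$.

If $\ell_r=i$, all votes are truthful. At least $c$ validators have $l^{r-1}_k\le s_r\le x_r$, so at most $n-c<m$ observations are negative. The $m$-th smallest vote is therefore the $m$-th smallest observation, which is $x_r+e_r$. Since $B$ is affine, $e_r$ cancels in the difference
$$
p_r-y_r=\big(M(x_r)+B(x_r)\big)-\big(M(s_r)+B(s_r)\big).
$$
This is at most $0$ because rewards are time-decreasing, and it equals $0$ when $x_r=s_r$. This proves (1).

*Averaging.* For $r\ge2$, the pair $(y_r,s_r)$ is a fixed bounded function of $(\xi_{r-1},\xi_r)$. After finitely many initial terms, the even-indexed pairs are thus i.i.d., and so are the odd-indexed pairs, with the same law. Apply the strong law to each subsequence. All $n^2$ pairs of consecutive leaders are equally likely, so almost surely
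$$
\frac1R\sum_{r\le R}y_r\to\bar y:=\frac1{n^2}\sum_j\mathbb E\big[M(S^{j,i})+B(S^{j,i}+E^{i-j}_m)\big],
\qquad
\frac1R\sum_{r\le R}s_r\to\bar s:=\frac1{n^2}\sum_{j,k}\mathbb E[S^{j,k}].
$$
Finitely many rounds do not affect a long-run average, so (1) gives
$$
\limsup_{R\to\infty}\frac1R\sum_{r\le R}p_r\le\bar y,
\qquad
\liminf_{R\to\infty}\frac1R\sum_{r\le R}x_r\ge\bar s .
$$
As $\bar y\ge0$ and $\bar s>0$, it follows that $\rho_i\le\bar y/\bar s=u_i$. If $i$ follows $\sigma^*$, then (1) holds with equality and the ratio converges to $u_i$. Taking expectations gives the equilibrium and the utility formula. ∎

## B Details of the example (Section 5)

**Proof of Example 5.1.** Let $L_{k\to k}=0$ and $L_{1\to2}=3$, and let all other latencies be $1$. Take $b=1$, $\tau\in\{3,5\}$ and
$$
M(x)=\begin{cases}\frac1{50}\exp(x-2),&x\le2,\\[2pt] \frac1{50}+\frac{49}{50}(x-2),&x\ge2.\end{cases}
$$
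This function is positive and increasing with slope below $1$, so rewards are time-decreasing.

The sum $L_{j\to k}+L_{k\to i}$ can be below $2$ only for $k\in\{i,j\}$, and above $2$ only for $k\in\{1,2\}$. The seventh smallest of the ten sums is therefore $2$. Hence $S^{j,i}=2$, except that $S^{1,2}=3$, and $\sum_{j,i}S^{j,i}=201$.

Of the nine differences $L_{i\to k}-L_{j\to k}$ with $k\ne i$, only those with $k\in\{j,2\}$ can be nonzero. Thus $E^{i-j}_7=0$, and the maximum delay is $\tau-S^{j,i}\ge0$.

For leader $1$, the largest difference $E^{1-j}_9$ is $0$ if $j=1$, is $3$ if $j=2$, and is $2$ for the other eight values of $j$. For any other leader it is at most $1$. The largest truthful aggregate is therefore $5$, so (c) fails for $\tau=3$ and holds for $\tau=5$.

Let validator $1$ stretch each of its rounds to a fixed length $x\in[2,\tau]$, while the others follow $\sigma^*$. Write $\widetilde B$ for the block reward in use. The even–odd averaging in Appendix A shows that its utility is
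$$
\frac{10M(x)+\widetilde B(x)+\widetilde B(x+3)+8\widetilde B(x+2)}{181+10x}.
$$
This takes the following values.

| $\tau$ | $\widetilde B$ | No delay ($x=2$) | Full delay ($x=\tau$) |
|---|---|---|---|
| $3$ | $B$ | $-8.8/201\approx-0.0438$ | $-9/211\approx-0.0427$ |
| $3$ | $\max(B,0)$ | $1.2/201\approx0.0060$ | $10/211\approx0.0474$ |
| $5$ | $\max(B,0)$ | $11.2/201\approx0.0557$ | $29.6/231\approx0.1281$ |

In each row, delaying is strictly better. ∎
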